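# The Limits of Wavelet Score-Based Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wavelet Score-based Generative Model (WSGM) samples the wavelet coefficients of an image from coarse to fine scales. For Gaussian processes with a power-law spectrum, Guth, Coste, De Bortoli and Mallat proved that it reaches a given Kullback–Leibler error per pixel in a number of steps independent of the image size. We determine how far this extends beyond Gaussian processes, and how much of it is due to conditioning across scales. Take any stationary image distribution with polynomially bounded Fisher information, and any compactly supported separable wavelet. If a WSGM with arbitrary networks has error $\varepsilon$ after $N$ uniform steps, then a single unconditional diffusion has error $\frac43\varepsilon+\varepsilon'+o(1)$ after $O_{\varepsilon'}(N)$ uniform steps. This diffusion runs on linearly filtered data, and the filter can be dropped when the spectrum is bounded below. The factor $\frac43$ is optimal and stationarity is necessary. For arbitrary schedules and bounded networks, the acceleration is at most quadratic, up to logarithms. We deduce a necessary and sufficient condition for a size-independent number of steps. It gives the exact number of vanishing moments needed for Gaussian processes, and it fails for lognormal multifractals however weak their intermittency.

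## 1 Introduction

A Score-based Generative Model (SGM) produces a sample by discretizing a reverse diffusion, and each time step costs one network evaluation. Guth et al. (2022) proposed to reduce this cost by running one conditional diffusion per wavelet scale. For stationary Gaussian processes with a power-law spectrum, their Theorem 3 shows that this WSGM reaches a fixed Kullback–Leibler (KL) error per pixel in a number of steps independent of the image size. Their bound for a plain SGM grows with the condition number of the covariance. They leave open the extension to non-Gaussian multiscale processes.

The non-Gaussian case is where conditioning could matter. A stationary Gaussian process is made trivial by a linear filter. A non-Gaussian conditional distribution, on the other hand, can be far simpler than any linear transform of the joint distribution. Without stationarity, we shall see that this can save an arbitrarily large power of the image size. Our main result is that no stationary process enjoys such a saving, in the error criterion of Guth et al.

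The reason is aliasing. A WSGM can only succeed if adding a little noise to the finest wavelet coefficients barely changes the entropy of the data. Modulo the subsampling grid, the diagonal wavelet of an image has four translates, and three of them lie in the finest wavelet space. Stationarity makes the four interchangeable. Submodularity of entropy then shows that noise in all directions costs at most $4/3$ as much entropy, up to a small remainder. This is all that an unconditional diffusion needs.

Section 2 relates discretization errors to entropy. Section 3 compares WSGM with SGM, and Section 4 applies the results to Gaussian, physical and intermittent processes. Our contributions are the following.

- A ceiling on the acceleration given by wavelet conditioning, valid for all stationary processes and all networks, with an example showing that its constant is optimal (Theorems 2 and 3).
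- A characterization of the stationary processes for which WSGM needs a size-independent number of steps (Theorem 4).
- A lower bound on the number of steps of WSGM in terms of the non-Gaussianity of the process (Theorem 5). It rules out linear complexity for lognormal multifractals.

## 2 Discretization and Entropy in Score-Based Generative Models

### 2.1 Conditional Score-Based Generative Models

**Diffusion and sampler.** Let $x\in\mathbb R^m$ be a random vector and $w$ some side information, possibly empty. The letter $z$ always denotes an independent standard Gaussian vector, and $\phi_v$ is the density of $\mathcal N(0,v\,\mathrm{Id})$. The forward Ornstein–Uhlenbeck process has marginals $x_t=e^{-t}x+(1-e^{-2t})^{1/2}z$, with conditional densities $p_t(\cdot|w)$.

Given times $0=t_0<\dots<t_N=T$ and steps $\delta_k=t_k-t_{k-1}$, the Euler–Maruyama sampler of Guth et al. draws $y_N\sim\mathcal N(0,\mathrm{Id})$ and computes
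$$y_{k-1}=(1+\delta_k)\,y_k+2\delta_k\,s_k(y_k|w)+\sqrt{2\delta_k}\,z_k. \tag{1}$$
The *networks* $s_k$ are arbitrary measurable maps. They are *exact scores* if $s_k=\nabla\log p_{t_k}$. If $\tilde p(\cdot|w)$ is the law of $y_0$, the *error* is
$$\mathcal E=m^{-1}\,\mathbb E\,\mathrm{KL}\big(p(\cdot|w)\,\|\,\tilde p(\cdot|w)\big).$$

**Schedules and networks.** A schedule is *uniform* if $\delta_k=T/N$ with $T\ge1$. For other schedules a lower bound must restrict the networks, since one tiny step with a huge drift can implement any map. We say that the networks are *$\Lambda$-bounded*, with $\Lambda\ge1$, if
$$(1-e^{-2t_k})^{1/2}\,\|s_k(y|w)\|\le\Lambda\sqrt m\qquad\text{for all }k,y,w.$$
The left side is the norm of the predicted noise. A noise predictor that ends with a normalization layer, a Lipschitz activation and a convolution, as the usual U-Nets do, is $\Lambda$-bounded with $\Lambda$ determined by these last layers.

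### 2.2 Discretization Error and Entropy Profile

Let $h$ denote differential entropy. The *entropy profile* of $x$ given $w$ is
$$R(v)=m^{-1}\big[h(x+\sqrt v\,z\,|\,w)-h(x\,|\,w)\big].$$
Let $\mathcal I(v)$ be the Fisher information per coordinate of $x+\sqrt v z$ given $w$, averaged over $w$. We use the classical facts (Stam, 1959; Barron, 1986) that $\mathcal I$ is non-increasing and that
$$R(v)=\tfrac12\int_0^v\mathcal I(v')\,dv',\qquad \mathcal I(v)\le\min\{1/v,\ \mathcal I(0)\}. \tag{2}$$

For a finite union of intervals $I$, we write $R(I)$ for the total increase of $R$ over $I$. We call $I\subset[0,1]$ *$\ell$-full* if it is a union of at most $\ell$ closed intervals and $\int_{(0,1]\setminus I}dv/v\le\ell$.

**Theorem 1.** *Suppose that $\mathbb E\|x\|^2\le m$ and that $h(x|w)$ is finite. There is a universal constant $C$ such that:*

*(a) For all networks, all schedules and all $v>0$, we have $\mathcal E\ge R(v)-v/(4\delta_1)$.*

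*(b) For exact scores and a uniform schedule of step $\delta\le1/2$,*
$$\mathcal E\le R(4\delta)+e^{-2T}+C\delta\,(T+\log(1/\delta)).$$

*(c) If $I$ is $\ell$-full and $0<\varepsilon\le1$, then exact scores give $\mathcal E\le R(I)+\varepsilon$ for some schedule of at most $C\varepsilon^{-1}(\ell+\log(1/\varepsilon))^2$ steps.*

The error of uniform steps is thus governed, from both sides, by the profile near $v=\delta$. The lower bound concerns the law of the output, not the law of the whole trajectory. Parts (b) and (c) adapt known arguments, in particular those of Reeves and Pfister (2025), to the scheme (1). The proof is in Appendix B.

## 3 Limits of the Wavelet Factorization

### 3.1 Wavelet Cascades and Filtered SGMs

**Stationary processes.** Let $x$ have density $p$ on the periodic grid $(\mathbb Z/L\mathbb Z)^n$, with $L=2^J$ and $d=L^n$ pixels. Unless stated otherwise, its law is invariant under all translations. We normalize it by $\mathbb E\|x\|^2=d$. The matrix $\Sigma=\mathbb E[xx^\top]$ is a convolution, whose eigenvalues $P(\omega)$, $\omega\in[-\pi,\pi)^n$, form the power spectrum.

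The only regularity that we assume is a finite Fisher information, and we set
$$K=d^{-1}\,\mathbb E\|\nabla\log p(x)\|^2\ge1,\qquad \zeta=L^{-1}\log(KL).$$
The remainder $\zeta$ tends to zero as soon as $K\le e^{o(L)}$.

**Wavelet cascade.** Let $g$ be a finitely supported real filter with $\hat g(0)=\sqrt2$ and $|\hat g(\omega)|^2+|\hat g(\omega+\pi)|^2=2$. The low-pass operator is
$$Gx(u)=\sum_{u'}x(u')\prod_{l=1}^n g(2u_l-u'_l).$$
The high-pass operator $\bar G$ completes it into an orthogonal transform, and $\Pi=\bar G^\top\bar G$ is the projector on $\ker G$. From now on, constants $c,C>0$ depend only on $n$ and $g$.

Starting from $x_0=x$, let $x_j=Gx_{j-1}$ and $\bar x_j=\gamma_j^{-1}\bar Gx_{j-1}$. The vector $\bar x_j$ has dimension $d_j=(2^n-1)2^{-nj}d$, and $\gamma_j$ is chosen so that $\mathbb E\|\bar x_j\|^2=d_j$. We treat the single remaining coefficient in the same way, as $\bar x_{J+1}=\gamma_{J+1}^{-1}x_J$ with $d_{J+1}=1$ and $x_{J+1}$ empty.

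A WSGM samples each $\bar x_j$ with (1), using $w=x_j$. We write $R_j$ and $\mathcal E_j$ for the profile and the error at scale $j$. By the chain rule, the error per pixel of the WSGM is
$$d^{-1}\,\mathrm{KL}(p\,\|\,\tilde p)=d^{-1}\sum_j d_j\,\mathcal E_j. \tag{3}$$
This is the criterion in Theorems 1 and 3 of Guth et al. We set
$$r=\frac d{d_1}=\frac{2^n}{2^n-1},$$
which equals $4/3$ for images.

**Unconditional samplers.** We compare WSGM with a single unconditional diffusion that samples $Q^{-1/2}x$ and multiplies the result by $Q^{1/2}$. There are two cases, and in both we put $\kappa=\mathrm{Tr}(Q\Pi)/(d_1\gamma_1^2)$.

- The *plain SGM* has $Q=\mathrm{Id}$. Then $\kappa=\gamma_1^{-2}\le1/\min P$.
- The *filtered SGM* has $Q=\Sigma+\gamma_1^2\,\mathrm{Id}$. Then $\kappa=2$.

Since $\gamma_1^2\le r\le2$, both cases satisfy $\kappa\ge1/2$, $Q\succeq\frac12\gamma_1^2\,\mathrm{Id}$ and $\mathbb E\|Q^{-1/2}x\|^2\le d$. We write $R$ for the profile of $Q^{-1/2}x$.

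For a family of processes indexed by $L$, a sampler is *size-independent* if, for each $\varepsilon>0$, one uniform schedule gives error at most $\varepsilon$ for all large $L$.

**Related work.** Wavelet conditional models were introduced in physics by Marchand et al. (2022) and developed by Guth et al. (2023), Lempereur and Mallat (2024) and Bandini et al. (2026). These works give sufficient conditions and numerical evidence for fast conditional sampling.

For plain SGMs, Benton et al. (2024) and Conforti et al. (2023) proved KL bounds that are nearly linear in the dimension. The latter need about $\varepsilon^{-1}\log^2K$ steps for an error $\varepsilon$ per pixel, with a non-uniform schedule. Reeves and Pfister (2025), Aghapour et al. (2026) and Wainwright (2026) bound the discretization error by information-theoretic quantities. The Gaussian case has been analyzed by Liu (2026), Perbost et al. (2026) and Becker et al. (2026), and Xun and Price (2026) prove worst-case query lower bounds. Our results differ in comparing the two samplers on each given process, with step counts that do not involve $K$.

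The entropy inequalities that we use are due to Han (1978), Kaimanovich and Vershik (1983) and Madiman (2008). The closest idea that we know in signal processing is that of Geiger and Kubin (2013). They show that, without a signal model, anti-aliasing filters do not reduce the information lost by subsampling.

### 3.2 A Ceiling on the Acceleration

The following theorem is our main result. It turns any accurate WSGM into an accurate unconditional diffusion.

**Theorem 2.** *Let $x$ be stationary, and suppose that a WSGM with $N$ steps at the finest scale has error at most $\varepsilon$. Let $0<\varepsilon'\le1$. Then the SGM with exact scores, plain or filtered, has error at most*
$$r\varepsilon+\varepsilon'+C\zeta$$
*after $N'$ steps, in each of the following cases.*

*(a) If the WSGM has a uniform schedule and arbitrary networks, the SGM can use a uniform schedule with*
$$N'\le C\kappa\,\varepsilon'^{-C}\,N,$$
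*or a non-uniform one with $N'\le C\varepsilon'^{-1}\log^2(4\kappa N/\varepsilon')$. These schedules depend on the process only through $\kappa$ and $N$.*

*(b) If the WSGM has an arbitrary schedule and $\Lambda$-bounded networks, the SGM can use a schedule with*
$$N'\le C\varepsilon'^{-1}N^2\log^2(4\Lambda\kappa N/\varepsilon').$$

There is no assumption on the spectrum, on mixing or on log-concavity. The networks of the WSGM need not approximate any score, so they may be trained end to end.

For the filtered SGM, the ratio $N'/N$ in (a) is bounded independently of the process and of its size. The same holds for the plain SGM when the spectrum is bounded below. This includes the power laws
$$P(\omega)=c_L\,(\xi^\eta+|\omega|^\eta)^{-1},\qquad \xi=2\pi/L, \tag{4}$$
for all $0<\eta<n$. Indeed, the average of $(\xi^\eta+|\omega|^\eta)^{-1}$ is then bounded, so $c_L$ is bounded below. In particular it includes the exponent $\eta=1$ that Guth et al. use for natural images.

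The proof is in Appendix C. It reads the success of the WSGM as flatness of $R_1$, transfers this flatness to $R$, and applies Theorem 1. The next result shows that the factor $r$ cannot be reduced in (a), and that stationarity is needed.

**Theorem 3.** *Fix a wavelet and an exponent $\nu\ge1$. There are a constant $c_0>0$ and two families of processes, with $\Sigma=\mathrm{Id}+o(1)$ and $K$ polynomial in $L$, with the following properties.*

*(a) The first family is stationary. For each $\varepsilon'>0$, a WSGM with exact scores and a fixed uniform schedule has error at most $c_0/r+\varepsilon'$ for large $L$. Every SGM, plain or filtered, with arbitrary networks and at most $d^\nu$ uniform steps has error at least $c_0-o(1)$.*

*(b) The second family is invariant under even translations. The WSGM with exact scores is size-independent, while every SGM as in (a) has error at least $2^{-n}c_0-o(1)$.*

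On stationary images, wavelet conditioning can therefore remove one quarter of an error that an SGM cannot reduce, and no more. The construction is in Appendix D.

### 3.3 Processes with a Size-Independent Number of Steps

We can now say exactly which processes satisfy the conclusion of Theorem 3 of Guth et al. Here we suppose that $\hat g$ vanishes only at $\pi$, as it does for Haar and Daubechies wavelets. The order $q$ of this zero is the number of vanishing moments.

**Theorem 4.** *For a family of stationary processes with $\zeta\to0$, the following are equivalent.*

*(a) WSGM is size-independent for some choice of networks.*

*(b) The filtered SGM with exact scores is size-independent.*

*(c) $\displaystyle\lim_{v\to0}\ \limsup_{L\to\infty}\ d^{-1}\big[h(x+\gamma_1\sqrt v\,z)-h(x)\big]=0$.*

*(d) WSGM with exact scores is size-independent.*

The wavelet enters condition (c) only through the scalar $\gamma_1$. The proof is in Appendix E.

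The number of steps can also be bounded below by the non-Gaussianity per pixel,
$$D=d^{-1}\,\mathrm{KL}\big(p\,\|\,\mathcal N(0,\Sigma)\big).$$
This bound holds for every filter $g$ of Section 3.1, and is proved in Appendix C.

**Theorem 5.** *Let $x$ be stationary, and suppose that a WSGM with $N$ steps at the finest scale has error at most $\varepsilon$. Put $D'=D-r\varepsilon-C\zeta$. If the schedule is uniform, then $N\ge c\,e^{2D'}$. If the schedule is arbitrary and the networks are $\Lambda$-bounded, then $N\ge c\,D'/\log(2\Lambda)$.*

## 4 Applications to Multiscale Processes

In this section, constants may also depend on the parameters of the models.

### 4.1 Gaussian Processes

Let $x$ be Gaussian with spectrum (4), and let the wavelet be as in Theorem 4. Then $K$ is polynomial in $L$, and the quantity in condition (c) equals
$$\frac1{2d}\sum_\omega\log\Big(1+v\,\frac{\gamma_1^2}{c_L}\,(\xi^\eta+|\omega|^\eta)\Big).$$
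By (18) in Appendix E, $\gamma_1^2/c_L$ is of the order of $d^{-1}\sum_{\omega\ne0}|\omega|^{2q-\eta}$. This is bounded if $\eta<2q+n$ and diverges otherwise. Hence WSGM is size-independent if and only if
$$\eta<2q+n.$$
Guth et al. assume that $q\ge\eta$ and that the wavelet is $\mathscr C^q$. No smoothness is needed, and the Haar wavelet handles images exactly when $\eta<4$.

### 4.2 The $\varphi^4$ Model

The $\varphi^4$ model has a density proportional to $e^{-E}$, where
$$E(x)=\frac\beta2\sum_{\text{edges }uu'}(x(u)-x(u'))^2+\sum_u(x(u)^2-1)^2,\qquad\beta\ge0.$$
Before normalization, let $m_2=\mathbb E\,x(0)^2$. Integration by parts gives $d=\mathbb E\langle x,\nabla E\rangle\ge4d(m_2^2-m_2)$, so $m_2\le2$. It also gives $\mathbb E\|\nabla E\|^2=\mathbb E\,\Delta E\le d\,(2n\beta+12m_2)$. After normalization, $K$ is therefore bounded independently of $L$.

By (2), condition (c) holds at every temperature, including the critical one. So WSGM is size-independent, but by Theorem 1(b) the plain SGM is too. For the exponential integrator, this last fact already follows from Conforti et al. (2023).

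### 4.3 Intermittent Processes

Lognormal models of intermittency modulate a white noise by the exponential of a log-correlated field (Kolmogorov, 1962; Bacry et al., 2001). Let $Y$ be any centered stationary Gaussian field with variance $\varsigma=\lambda^2\log L$. Let $\Sigma$ have spectrum (4), and set
$$x=\Sigma^{1/2}X,\qquad X(u)=e^{Y(u)-\varsigma}z(u).$$
The field $X$ is uncorrelated with unit variance. Thus $x$ is stationary with spectrum exactly (4), and $\lambda=0$ gives the Gaussian process of Section 4.1. Convexity of Fisher information gives $K\le e^{4\varsigma}/\min P$, so $\zeta\to0$.

The variable $\log|X(0)|$ has mean $-\varsigma+O(1)$ and variance $\varsigma+O(1)$. Therefore
$$h(X(0))=\log2+h(\log|X(0)|)+\mathbb E\log|X(0)|\le-\varsigma+\tfrac12\log(1+\varsigma)+C.$$
Subadditivity of entropy gives $D\ge\varsigma-\frac12\log(1+\varsigma)-C$. By Theorem 5, for every $\lambda>0$ and large $L$, an error at most $1$ requires
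$$N\ge\frac{c\,L^{2\lambda^2}}{\log L}\ \ \text{with uniform steps},\qquad N\ge\frac{c\log L}{\log(2\Lambda)}\ \ \text{with any schedule and $\Lambda$-bounded networks}.$$
These steps occur at the finest scale, so the total cost is superlinear in $d$.

The exponent $2$ in Theorem 5 is optimal. Take independent pixels $\pm\sqrt{1-\rho^2}+\rho z(u)$ with fair signs. Then $K\le\rho^{-2}\le4e^{2D}$ and all $\gamma_j=1$. Theorem 1(b), with (2) and (17), shows that $O_\varepsilon(e^{2D})$ uniform steps suffice.

## 5 Discussion

For stationary data and KL error per pixel, the size-independence of WSGM comes from its linear normalization. Conditioning across scales adds at most a size-independent factor in the number of uniform steps, and a factor $2^n/(2^n-1)$ in accuracy. The processes for which the method works are characterized by an entropy condition, which lognormal intermittency violates.

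These results have a limited scope. The criterion (3) gives little weight to coarse scales. The experiments of Guth et al. use spectral errors dominated by low frequencies, and perceptual scores, and our theorems do not contradict the gains measured there. We count evaluations of exact unconditional scores, and say nothing about the cost of learning or computing them. The lower bounds also use the noise injected by (1), so they do not cover deterministic solvers.

We do not know whether the quadratic loss in Theorem 2(b) is necessary. Our proofs also leave room for wavelets of infinite support, and for noise levels that depend on the coarse image. The second option looks well suited to intermittent processes.

## A Organization of the Appendices

Appendix B proves Theorem 1. Appendix C contains the aliasing argument and proves Theorems 2 and 5. Appendix D constructs the examples of Theorem 3, and Appendix E proves Theorem 4.

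## B Proof of Theorem 1

### B.1 Lower bound

**Lemma 6.** *Let $\mu$ be a probability density on $\mathbb R^m$ with $-\nabla^2\log\mu\preceq\sigma^{-2}\,\mathrm{Id}$. Let $x$ have density $p$, finite entropy and finite second moment. Then*
$$-\mathbb E\log\mu(x+\sqrt vz)\le-\mathbb E\log\mu(x)+\frac{mv}{2\sigma^2}, \tag{5}$$
$$h(x+\sqrt vz)-h(x)\le\mathrm{KL}(p\,\|\,\mu)+\frac{mv}{2\sigma^2}. \tag{6}$$
*The hypothesis on $\mu$ holds for any probability measure convolved with $\phi_{\sigma^2}$.*

*Proof.* Taylor's formula gives (5), because the linear term in $z$ has mean zero. Entropy is at most cross-entropy, so (6) follows. For a convolution with $\phi_{\sigma^2}$, the function $\log\mu(y)+\|y\|^2/(2\sigma^2)$ is a log-Laplace transform, hence convex. ∎

The last step of (1) adds independent noise of variance $2\delta_1$. Applying (6) to $\mu=\tilde p(\cdot|w)$ and averaging over $w$ proves part (a).

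### B.2 Upper bounds

Let $v_k=e^{2t_k}-1$, $\Delta_k=v_k-v_{k-1}$ and $\mathcal I_k=\mathcal I(v_k)$.

**Lemma 7.** *With exact scores, $T\ge1$ and all $\delta_k\le1/2$,*
$$\mathcal E\le e^{-2T}+\sum_{k=1}^N\big(e_k+C\delta_k^2\big),\qquad e_k=R(v_k)-R(v_{k-1})-\tfrac12\Delta_k\mathcal I_k.$$

*Proof.* We compare the Markov chains $(x_{t_N},\dots,x_{t_0})$ and $(y_N,\dots,y_0)$ given $w$. By data processing and the chain rule, $m\mathcal E$ is at most the divergence between their initial laws plus the mean divergences between their transitions. By convexity and $\mathbb E\|x\|^2\le m$, the initial divergence is at most $-\frac m2\log(1-e^{-2T})\le me^{-2T}$.

Fix $k$. Write $t=t_k$, $t'=t_{k-1}$, $\delta=\delta_k$ and $S=\nabla\log p_t(x_t|w)$, and set
$$\beta=1-e^{-2\delta},\qquad\rho=(e^{2\delta}-1)/(2\delta)\ge1.$$
We have $x_t=e^{-\delta}x_{t'}+\sqrt\beta z$ and $\mathbb E[z|x_t,w]=-\sqrt\beta S$. Since $e^tx_t$ has the law of $x+\sqrt{v_k}z$, we also have $\beta\,\mathbb E\|S\|^2=m\Delta_k\mathcal I_k\le m$.

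The conditional mean of $x_{t'}$ is therefore $e^\delta x_t+2\sinh(\delta)S$, with mean square error $2\delta\rho m(1-\Delta_k\mathcal I_k)$. Its mean square distance to $(1+\delta)x_t+2\delta S$ is at most $C\delta^4m$. The cross-entropy of the transition is thus at most
$$\tfrac m2\log(4\pi\delta)+\tfrac m2\rho\,(1-\Delta_k\mathcal I_k)+C\delta^3m.$$
Its entropy is
$$\begin{aligned}h(x_{t'}|x_t,w)&=h(x_{t'}|w)-h(x_t|w)+\tfrac m2\log(2\pi e\beta)\\&=-m\,[R(v_k)-R(v_{k-1})]+\tfrac m2\log(4\pi e\delta\rho).\end{aligned}$$
We subtract, and use $\rho\ge1$ and $\rho-1-\log\rho\le C\delta^2$. ∎

By (2), for $k\ge2$,
$$e_k\le\tfrac12\Delta_k(\mathcal I_{k-1}-\mathcal I_k). \tag{7}$$

*Proof of (b).* Here $\Delta_{k+1}=e^{2\delta}\Delta_k$, $v_1=e^{2\delta}-1\le4\delta$ and $\Delta_k/v_k\le2\delta+1/k$. Summing (7) by parts gives
$$\sum_ke_k\le R(v_1)+\tfrac12\sum_{k<N}(\Delta_{k+1}-\Delta_k)\,\mathcal I_k\le R(4\delta)+2\delta\sum_{k<N}\Big(2\delta+\frac1k\Big).$$
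The last term is at most $C\delta(T+\log(1/\delta))$, and $\sum_k\delta_k^2=\delta T$. ∎

*Proof of (c).* Replace $I$ by $I\cap[0,c\varepsilon]$ for a small constant $c$. Take $v_N=8/\varepsilon$, so that $T\ge1$ and $e^{-2T}\le\varepsilon/8$. The set $(0,v_N]\setminus I$ has at most $\ell$ components, and its measure for $dv/v$ is at most $\ell'=\ell+\log(8/(c\varepsilon^2))$.

Cross each component of $I$ in one step. These steps satisfy $\sum\delta_k\le c\varepsilon$, so they contribute at most $R(I)+\varepsilon/4$ in Lemma 7.

Cross each remaining component, with endpoints $a<b$, by geometric steps with $v_k/v_{k-1}\le1+\tau$, where $\tau\le1$. By (7) and (2), their terms $e_k$ sum to at most
$$\frac\tau2\int_a^bv\,(-d\mathcal I(v))\le\frac\tau2\Big(a\,\mathcal I(a)+\int_a^b\mathcal I\Big)\le\frac\tau2\Big(1+\log\frac ba\Big).$$
Moreover $\delta_k\le\frac12\log(v_k/v_{k-1})\le\tau/2$. The geometric steps thus contribute at most $C\tau\ell'$ in total, and the schedule has at most $C\ell'/\tau$ steps. We take $\tau=c\varepsilon/\ell'$. ∎

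## C Proof of Theorems 2 and 5

### C.1 Entropy of sums

For a positive semidefinite matrix $A$, let $Z_A\sim\mathcal N(0,A)$ be independent of everything else, and let $H(A)=h(x+Z_A)$. Then
$$d\,R(v)=H(vQ)-H(0),\qquad d_1R_1(v)=H(v\gamma_1^2\Pi)-H(0).$$
The increment $H(A+B)-H(A)$ is the mutual information between $Z_B$ and $x+Z_A+Z_B$. It is non-negative, and data processing gives
$$H(A'+B)-H(A')\le H(A+B)-H(A)\qquad\text{if }A'\succeq A, \tag{8}$$
$$H(A+B)-H(A)\le\tfrac12\log\frac{\det(A+B)}{\det A}\qquad\text{if }A\succ0. \tag{9}$$

### C.2 From wavelet noise to noise in all directions

The next lemma is the only place in this appendix where stationarity is used.

**Lemma 8.** *There is an exponent $\alpha\in(0,1/8]$, depending only on $g$, with the following property. Let $\theta>0$, and let $[v_i,v_i']$, $1\le i\le k$, be non-overlapping intervals in $[0,1]$. Suppose that $0\le a_i<b_i$, $v_i\ge2a_i$ and $v_i'-v_i\le\theta(b_i-a_i)$. Then*
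$$\sum_i[R(v_i')-R(v_i)]\le\sum_i[R_1(b_i)-R_1(a_i)]+Ck\,(\kappa\theta)^\alpha+C\zeta.$$

*Proof. Step 1: aliasing.* Let $F$ be the convolution, without subsampling, by the filter
$$f(u)=2^{-n/2}\prod_l(-1)^{u_l}g(u_l).$$
Then $|\hat f(\omega)|=2^{-n/2}\prod_l|\hat g(\omega_l+\pi)|\le1$. For $e\in\mathsf E=\{0,1\}^n$, let $E_e$ be the coordinate projector on the sites congruent to $e$ modulo $2$. Put $B_e=FE_eF^\top$, so that $\sum_eB_e=FF^\top$. Translations permute the matrices $B_e$ transitively.

For an odd integer $s$, we have $\sum_tg(s-t)(-1)^tg(t)=0$, because the substitution $t\mapsto s-t$ changes the sign of the sum. Since $L$ is even, this remains true after periodization. Hence $GFE_e=0$ for every $e\ne0$. The matrix $\sum_{e\ne0}B_e$ thus has its range in $\ker G$, and its norm is at most $1$. Therefore
$$\sum_{e\ne0}B_e\preceq\Pi. \tag{10}$$
As $Q$ is a convolution, $\mathrm{Tr}(QB_e)$ does not depend on $e$. It follows that
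$$\mathrm{Tr}(QFF^\top)\le r\,\mathrm{Tr}(Q\Pi)=d\,\kappa\gamma_1^2. \tag{11}$$

*Step 2: Han's inequality.* Consider one interval, drop its index, and suppose for now that $v>0$. Let $\tau=(b-a)\gamma_1^2$. For $\mathsf S\subset\mathsf E$, let
$$\Phi(\mathsf S)=H\Big(vQ+\tau\sum_{e\in\mathsf S}B_e\Big)-H(vQ).$$
Adding the elements of $\mathsf E$ one at a time and using (8), we get
$$\Phi(\mathsf E)\ge\sum_e\big[\Phi(\mathsf E)-\Phi(\mathsf E\setminus\{e\})\big].$$
By stationarity, $\Phi(\mathsf E\setminus\{e\})$ does not depend on $e$. Hence $\Phi(\mathsf E)\le r\,\Phi(\mathsf E\setminus\{0\})$. We now use (10), and then (8) with $vQ\succeq a\gamma_1^2\Pi$:
$$\Phi(\mathsf E)\le r\,[H(vQ+\tau\Pi)-H(vQ)]\le r\,[H(b\gamma_1^2\Pi)-H(a\gamma_1^2\Pi)]=d\,[R_1(b)-R_1(a)]. \tag{12}$$

*Step 3: changing the noise spectrum.* Write $Q(\omega)$ for the eigenvalues of $Q$. Monotonicity of $H$ and (9) give
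$$\begin{aligned}d\,[R(v')-R(v)]&\le H(v'Q+\tau FF^\top)-H(vQ)\\&\le\Phi(\mathsf E)+\frac12\sum_\omega\log\frac{v'Q(\omega)+\tau|\hat f(\omega)|^2}{vQ(\omega)+\tau|\hat f(\omega)|^2}.\end{aligned}$$
Call $\omega$ regular if each $\omega_l+\pi$ is at distance at least $2\pi/L$ from the zeros of the trigonometric polynomial $\hat g$. At most $Cd/L$ frequencies are not regular, and each of their logarithms is at most $\log(v'/v)$. For a regular frequency, the logarithm is at most
$$\log\Big(1+\frac{\theta\,Q(\omega)}{\gamma_1^2|\hat f(\omega)|^2}\Big)\le\frac1\alpha\Big(\frac{\theta\,Q(\omega)}{\gamma_1^2|\hat f(\omega)|^2}\Big)^\alpha.$$

Take $\alpha=1/(8q^*)$, where $q^*$ is the largest multiplicity of a real zero of $\hat g$. Since $4\alpha q^*/(1-\alpha)<1$, we have $d^{-1}\sum_{\rm reg}|\hat f|^{-4\alpha/(1-\alpha)}\le C$. By Hölder's inequality and (11),
$$\frac1d\sum_{\rm reg}\Big(\frac{Q}{\gamma_1^2|\hat f|^2}\Big)^\alpha\le\Big(\frac1d\sum_\omega\frac{Q|\hat f|^2}{\gamma_1^2}\Big)^\alpha\Big(\frac1d\sum_{\rm reg}|\hat f|^{-\frac{4\alpha}{1-\alpha}}\Big)^{1-\alpha}\le C\kappa^\alpha.$$
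Together with (12), this proves that
$$R(v')-R(v)\le R_1(b)-R_1(a)+C(\kappa\theta)^\alpha+CL^{-1}\log(v'/v). \tag{13}$$

*Step 4: summation.* Let $v_*=1/(KLd)$. The Fisher information per pixel of $Q^{-1/2}x$ is at most $\|Q\|K\le2dK$, so $R(v_*)\le1/L$ by (2). Apply (13) to the part of each interval that lies above $v_*$, for which the hypotheses still hold. The terms $L^{-1}\log(v'/v)$ sum to at most $L^{-1}\log(1/v_*)\le C\zeta$. ∎

### C.3 Long steps force a flat profile

For a non-uniform schedule, we show that the data have little structure at the noise levels skipped by a long step.

**Lemma 9.** *Let $x\in\mathbb R^m$ have density $p$ and entropy profile $R$. Let $b>0$, $0\le a\le b/3$ and $0<\tau\le1/2$. Let $\tilde p$ be the law of $U+\sigma z+V$, where $z$ is independent of $U$, and $V$ is any random vector with $\|V\|^2\le\tau^2am$ almost surely. Put $\mathcal K(v)=m^{-1}\mathrm{KL}(p*\phi_v\,\|\,\tilde p*\phi_v)$, and suppose that $\mathcal K(0)$ is finite. Then*
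$$R(b)-R(a)\le\mathcal K(a)-\mathcal K(b)+3\tau+b/\sigma^2.$$

*Proof.* Let $\mu_v$ be the density of $U+\sqrt{\sigma^2+v}\,z$, and let $\mu=\mu_{(1-\tau)b}$. For every $y$,
$$\frac{\|y\|^2}{1+\tau}-\frac{\|V\|^2}\tau\le\|y-V\|^2\le\frac{\|y\|^2}{1-\tau}+\frac{\|V\|^2}\tau.$$
Inserting these inequalities in the Gaussian kernels and taking expectations gives the pointwise bounds
$$\tilde p*\phi_a\le e^{\tau m}\mu_{(1+\tau)a},\qquad\tilde p*\phi_b\ge e^{-2\tau m}\mu.$$
If $a=0$, then $V=0$ and the first bound is trivial. Since $(1+\tau)a\le(1-\tau)b$, comparing two Gaussian kernels also gives $\mu_{(1+\tau)a}\le e^{mb/(2\sigma^2)}\mu$.

Let $\mathcal X(v)=-\mathbb E\log(\tilde p*\phi_v)(x+\sqrt vz)$. We use the lower bound on $\tilde p*\phi_b$, then (5), then the upper bound on $\tilde p*\phi_a$:
$$\mathcal X(b)\le2\tau m+\frac{mb}{2\sigma^2}-\mathbb E\log\mu(x+\sqrt az)\le3\tau m+\frac{mb}{\sigma^2}+\mathcal X(a).$$
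The claim follows from $h(x+\sqrt vz)=\mathcal X(v)-m\mathcal K(v)$. ∎

**Lemma 10.** *Under the hypotheses of Theorem 2(b), for every $M\ge256\Lambda^2$ there is a $(CN\log M)$-full set $I$ such that*
$$R(I)\le r\varepsilon+C\zeta+CN\big(\Lambda M^{-1/2}+(\kappa/M)^\alpha\big).$$

*Proof.* We consider the sampler (1) at the finest scale, so that $m=d_1$ and $w=x_1$. By (3), $\mathcal E_1\le r\varepsilon$. Let $0=\bar t_0<\dots<\bar t_{N_0}$ be the times of its schedule that are smaller than $1/2$, and let $\bar t_{N_0+1}=1/2$.

Fix $k\le N_0$ and condition on $x_1$. For $i\le k$, let $\pi_i=\prod_{l\le i}(1+\delta_l)\in[1,2]$. Unrolling (1) gives
$$y_0=\pi_ky_k+\sum_{i\le k}\pi_{i-1}\sqrt{2\delta_i}\,z_i+V,\qquad V=\sum_{i\le k}2\pi_{i-1}\delta_i\,s_i(y_i|x_1).$$
Since $1-e^{-2t}\ge t$ on $[0,1/2]$,
$$\|V\|\le4\Lambda\sqrt m\sum_{i\le k}\frac{\delta_i}{\sqrt{t_i}}\le8\Lambda\sqrt{m\,\bar t_k}.$$
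The vector $y_k$ contains an independent Gaussian summand, of variance $2\delta_{k+1}$ if $k<N$ and of variance $1$ if $k=N$. Hence $y_0=U+\sigma z+V$, with $z$ independent of $U$ and $\sigma^2\ge2(\bar t_{k+1}-\bar t_k)$.

Call the index $k$ long if $\bar t_{k+1}\ge4M^3\bar t_k$. In particular, $k=0$ is long. For a long index we have $\sigma^2\ge\bar t_{k+1}$, and Lemma 9 applies with
$$a_k=M\bar t_k,\qquad b_k=\bar t_{k+1}/M,\qquad\tau=8\Lambda M^{-1/2}.$$
We average its conclusion over $x_1$. The averaged function $\mathcal K$ is non-negative, it is non-increasing by data processing, and $\mathcal K(0)=\mathcal E_1$. The intervals $[a_k,b_k]$ are disjoint, so
$$\sum_{k\text{ long}}[R_1(b_k)-R_1(a_k)]\le r\varepsilon+25(N+1)\Lambda M^{-1/2}.$$

Let $I$ be the union, over long indices, of the intervals $[2M\bar t_k,\ \bar t_{k+1}/(2M^2)]$. Lemma 8 applies with $\theta=1/M$, because $b_k-a_k\ge b_k/2$. It gives the bound on $R(I)$.

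Finally, whether or not $k$ is long, the set $[\bar t_k,\bar t_{k+1}]\setminus I$ has measure at most $\log(4M^3)$ for $dv/v$. The interval $[1/2,1]$ adds $\log 2$. So $I$ is $(CN\log M)$-full. ∎

### C.4 End of the proofs

*Proof of Theorem 2(a).* We have $\mathcal E_1\le r\varepsilon$ and $\delta_1\ge1/N$. With $b=\varepsilon'/N$, Theorem 1(a) gives $R_1(b)\le r\varepsilon+\varepsilon'/4$. Apply Lemma 8 to the interval $[0,\theta b]$, with $a=0$ and $\theta=c\,\varepsilon'^{1/\alpha}/\kappa$. If $c$ is small enough,
$$R(\theta b)\le r\varepsilon+\varepsilon'/2+C\zeta. \tag{14}$$

For the uniform schedule, take $T'=\log(4/\varepsilon')$ and $N'=\lceil4T'/(\theta b)\rceil$. The step $\delta'$ satisfies $4\delta'\le\theta b\le2c\,\varepsilon'^9$, so the last two terms in Theorem 1(b) sum to at most $\varepsilon'/2$. For the non-uniform schedule, apply Theorem 1(c) with $I=[0,\theta b]$ and accuracy $\varepsilon'/2$. ∎

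*Proof of Theorem 2(b).* Take $M=(C\Lambda\kappa N/\varepsilon')^{1/\alpha}$ with $C$ large. Lemma 10 gives $R(I)\le r\varepsilon+\varepsilon'/2+C\zeta$, and Theorem 1(c) with accuracy $\varepsilon'/2$ concludes. ∎

*Proof of Theorem 5.* Take $Q=\Sigma+\gamma_1^2\,\mathrm{Id}$, so that $\kappa=2$. Since $H(Q)\ge h(Z_\Sigma)$ and $dD=h(Z_\Sigma)-h(x)$, we have $D\le R(1)$. By (2), for any finite union of intervals $I\subset[0,1]$,
$$D\le R(I)+\frac12\int_{(0,1]\setminus I}\frac{dv}v.$$
For a uniform schedule, (14) with $\varepsilon'=1$ gives $D\le r\varepsilon+C\zeta+\frac12\log N+C$. For $\Lambda$-bounded networks, Lemma 10 with $M=256\Lambda^2$ gives $D\le r\varepsilon+C\zeta+CN\log(2\Lambda)$. ∎

## D Proof of Theorem 3

**Construction.** At each site, we couple a wavelet coefficient to a rapidly oscillating function of a low-pass coefficient. A WSGM reproduces this coupling at the even sites, where the low-pass coefficient is part of its conditioning.

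Let $g_u\in\mathbb R^d$ be the vector with entries $\prod_lg(u_l-u'_l)$. Let $\bar g_u$ be the translate by $u$ of a fixed row of $\bar G$. These are unit vectors. When $u$ runs over the even sites, the $g_u$ are the rows of $G$, and the $\bar g_u$ are distinct rows of $\bar G$. Set $\Omega=d^{\nu+2}$, $v=d^{-\nu-1}$ and
$$\psi_u(x)=1+\tfrac12\sin\langle\bar g_u,x\rangle\,\sin\big(\Omega\langle g_u,x\rangle\big).$$
Let $c_0=\mathbb E[\psi\log\psi]$ for $\psi=1+\frac12\sin z\sin\Theta$, where $z$ is a standard Gaussian scalar and $\Theta$ is an independent uniform angle. As $\mathbb E\psi=1$ and $\psi$ is not constant, $c_0>0$.

Let $S$ be the diameter of the support of $g$, and let $\mathsf U=\{0,\dots,L-S-1\}^n$. Define
$$\Psi=\prod_{u\in\mathsf U}\psi_u,\qquad p^0=Z^{-1}\Psi\phi_1,\qquad p^{\rm ev}=\phi_1\prod_{u\text{ even}}\psi_u,$$
where $Z$ is a normalizing constant. The first family is the average $p$ of the $d$ translates of $p^0$. The second is $p^{\rm ev}$, which is a probability density since $\mathbb E\sin z=0$. We have $\|\nabla\log\psi_u\|\le1+\Omega$, and Fisher information is convex, so $K$ is polynomial in $L$ in both cases.

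**Oscillatory terms.** For every non-zero $k\in\mathbb Z^{\mathsf U}$,
$$\Big\|\sum_uk_ug_u\Big\|\ge c.$$
Indeed, the supports of these vectors fit in a box of side $L$, so they do not wrap around. Take the lexicographically largest $u$ with $k_u\ne0$. The largest point in the support of $g_u$ belongs to the support of no other term.

It follows that, for large $L$, any vector
$$\vartheta=\Omega\sum_uk_ug_u+\sum_uk'_u\bar g_u\qquad\text{with }k\ne0\text{ and }\sum_u|k'_u|\le2d^2$$
has norm at least $c\Omega/2$. Under any Gaussian law of covariance $\tau\,\mathrm{Id}$ with $\tau\ge v/2$, the mean of $e^{i\langle\vartheta,x\rangle}$ then has modulus at most $\exp(-c\,d^{\nu+3})$.

Expanding the sines writes $\Psi-1$ as a combination of such exponentials, whose coefficients have absolute values summing to at most $2^d$. Hence $\Psi$ has mean $1+O(e^{-d})$ under all these Gaussian laws. In particular, $Z=1+O(e^{-d})$. The same expansion, with the identity $\int xx^\top e^{i\langle\vartheta,x\rangle}\phi_1=(\mathrm{Id}-\vartheta\vartheta^\top)e^{-\|\vartheta\|^2/2}$, gives $\Sigma=\mathrm{Id}+O(e^{-d})$.

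Next, $(p^0*\phi_v)(y)/\phi_{1+v}(y)$ is the mean of $\Psi/Z$ under $\mathcal N\big(\frac y{1+v},\frac v{1+v}\mathrm{Id}\big)$. Averaging over translates, we obtain
$$p*\phi_v\le2\,\phi_{1+v}. \tag{15}$$

Finally, we claim that
$$\mathbb E_{p^0}\log\psi_u=c_0+O(e^{-d})\qquad\text{for }u\in\mathsf U. \tag{16}$$
Expand $\psi_u\log\psi_u$ in powers of $\psi_u-1$. The coefficients are at most $1$ in absolute value, so truncating at degree $d^2$ changes $\Psi\log\psi_u$ by at most $2^{d-d^2}$. Then expand the sines. The terms with $k\ne0$ contribute $O(e^{-d})$, as before. The terms with $k=0$ take the constant $1$ from every other factor, and average the truncated series over the phase $\Omega\langle g_u,x\rangle$. Their mean under $\phi_1$ is $c_0+O(2^{-d^2})$. This proves (16).

**Lower bound for SGM.** By (16), $h(p)\le h(p^0)+\log d=h(\phi_1)-c_0d+o(d)$. By (15) and $\Sigma=\mathrm{Id}+O(e^{-d})$, we have $h(p*\phi_v)\ge h(\phi_1)-1$.

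Normalizing $x$ rescales it by a factor $1+o(1)$, and both choices of $Q$ then satisfy $Q\succeq\mathrm{Id}$. Hence $R(2v)\ge c_0-o(1)$. A uniform schedule of at most $d^\nu$ steps has $\delta_1\ge d^{-\nu}=dv$. Theorem 1(a) gives an error of at least $c_0-o(1)$.

For $p^{\rm ev}$, the same computations apply with $\mathsf U$ replaced by the set of even sites, on which the $g_u$ are orthonormal. They give $\Sigma=\mathrm{Id}+O(e^{-d})$ and an error of at least $2^{-n}c_0-o(1)$.

**Upper bound for WSGM.** Under $p^{\rm ev}$, the vector $Gx$ is standard Gaussian. Given $Gx$, the coordinates of $\bar Gx$ are independent, with densities $\phi_1(t)(1+a\sin t)$ where $|a|\le1/2$. All $\gamma_j$ equal $1+o(1)$. Every wavelet conditional $\mu$ of $p^{\rm ev}$ therefore satisfies $-\nabla^2\log\mu\preceq C\,\mathrm{Id}$.

Apply (6) at each scale with these conditionals, and sum using the chain rule. The profiles of $p$ then satisfy
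$$\sum_jd_jR_j(4\delta)\le\mathrm{KL}(p\,\|\,p^{\rm ev})+C\delta d.$$

Each translate of $p^0$ has the same form as $p^0$, with $\mathsf U$ translated. This set misses $o(d)$ sites, and $|\log\psi_u|\le1$. There are $d_1$ sites that are not even. By (16), the divergence of each translate from $p^{\rm ev}$ is $c_0d_1+o(d)$. By convexity, $\mathrm{KL}(p\,\|\,p^{\rm ev})\le c_0d/r+o(d)$.

Theorem 1(b) and (3) now prove part (a), with $T$ large and $\delta$ small in terms of $\varepsilon'$. If the data follow $p^{\rm ev}$ itself, the divergence term vanishes, which proves part (b). ∎

## E Proof of Theorem 4

Theorem 2(a), with $\kappa=2$, shows that (a) implies (b). Theorem 1(a) and $Q\succeq\gamma_1^2\,\mathrm{Id}$ show that (b) implies (c). Clearly (d) implies (a). It remains to prove that (c) implies (d).

Let $\Pi_j$ be the orthogonal projector associated with the coefficients $\bar x_j$, and let $W=\sum_j\gamma_j^2\Pi_j$. By data processing,
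$$h(\bar x_j+\sqrt vz_j\,|\,x_j)\le h\big(\bar x_j+\sqrt vz_j\,\big|\,(\bar x_i+\sqrt vz_i)_{i>j}\big).$$
Summing over $j$ with the chain rule gives
$$\sum_jd_jR_j(v)\le H(vW)-H(0). \tag{17}$$

We now bound the factors $\gamma_j$. The operator $G$ maps the unit Fourier mode $e_\omega$ to a multiple of the unit mode of frequency $2\omega$ on the coarser grid, and
$$\chi(\omega):=\|\Pi e_\omega\|^2=1-\prod_l\big(1-\tfrac12|\hat g(\omega_l+\pi)|^2\big).$$
Since $\hat g$ vanishes only at $\pi$, to order $q$,
$$d_1\gamma_1^2=\sum_\omega P(\omega)\chi(\omega),\qquad c|\omega|^{2q}\le\chi(\omega)\le C|\omega|^{2q}\quad\text{on }[-\pi,\pi]^n. \tag{18}$$
The upper bound on $\chi$ holds on all of $\mathbb R^n$. For $j\le J$, we deduce that $\|\Pi_je_\omega\|^2\le\chi(2^{j-1}\omega)\le C4^{qj}\chi(\omega)$, and hence $\gamma_j^2\le C^j\gamma_1^2$.

For the last coefficient, $\gamma_{J+1}^2\le d$. Integration by parts gives
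$$d_1=-\mathbb E\langle\Pi x,\nabla\log p(x)\rangle\le(d_1\gamma_1^2)^{1/2}(dK)^{1/2},$$
so $\gamma_{J+1}^2/\gamma_1^2\le2Kd$.

Let $v\le1$. By monotonicity of $H$ and (9), applied with $A=\sqrt v\,\gamma_1^2\,\mathrm{Id}$ and $B=vW$,
$$\frac{H(vW)-H(0)}d\le\frac{H(\sqrt v\,\gamma_1^2\,\mathrm{Id})-H(0)}d+\sum_{j\ge1}2^{n(1-j)}\log\big(1+C^j\sqrt v\big)+\frac{\log(1+2Kd)}d.$$
Let $L\to\infty$ and then $v\to0$. The first term vanishes by (c), the second by dominated convergence, and the third because it is at most $C\zeta$. By (17),
$$\lim_{v\to0}\ \limsup_{L\to\infty}\ d^{-1}\sum_jd_jR_j(v)=0.$$
We apply Theorem 1(b) at every scale with the same schedule, choosing $T$ large and then $\delta$ small. By (3), the WSGM with exact scores is size-independent. ∎
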